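\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\def\vv{{\mathbf v}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Lg}{Lg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title[Sharp asymptotics of the weighted taper]{Sharp asymptotics of the weighted taper in Thomson's multitaper F-test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The numerator of Thomson's multitaper $F$-statistic is a periodogram whose taper is a weighted sum of the first $K$ Slepian sequences of length $N$ and bandwidth $W$. Assume that $W\le 1/2-\tau$ and $\tau NW\le K\le 2NW$ for a fixed $\tau>0$, and that $NW$ is large. We express the Fourier transform of this taper, at every frequency, through one discrete prolate spheroidal wave function and elliptic integrals. The error is $O(1/\log (NW))$ relative to the local amplitude. This replaces the upper bounds of Wu by an asymptotic formula and an envelope that is sharp up to constants. In particular, the transform has a second peak near the band edge. For $W=N^{-\beta}$ with $0<\beta<1$ and $K=2NW-O(\log^2N)$, its height is $W^{-1/2}$ up to an explicit logarithmic factor, so it tends to infinity.
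\end{abstract}

\maketitle

\section{Introduction}

Slepian's discrete prolate spheroidal sequences (DPSS) and wave functions (DPSWF) \cite{Slepian} underlie Thomson's multitaper method \cite{Thomson}. Much is known about their eigenvalues \cite{KRD}, their shape \cite{SB} and the associated spectral window \cite{AR}. This paper concerns the taper that determines how Thomson's $F$-test responds to a sinusoid.

Fix a sample size $N$ and a bandwidth $W\in(0,1/2)$. Write $\vv_k\in\mathbb R^N$ for the $k$-th DPSS and $U_k$ for the $k$-th DPSWF, which is real. Given a time series $Y_0,\dots,Y_{N-1}$, the test regresses the coefficients $\sum_j\vv_{k,j}Y_je^{-2\pi ijf}$, $k<K$, on the numbers $U_k(0)$. The numerator of the statistic is $(K-1)|\sum_jw_jY_je^{-2\pi ijf}|^2$, where the \emph{weighted taper} $w$ and its Fourier transform satisfy
\[
w=\frac{\sum_{k<K}U_k(0)\vv_k}{\sqrt{S(0)}},\qquad |\hat w(f)|=\frac{|S(f)|}{\sqrt{S(0)}},\qquad S(f):=\sum_{k=0}^{K-1}U_k(0)U_k(f).
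\]

Wu \cite{Wu} showed that $\hat w$ concentrates at the origin. The strongest estimates we know are in the revised version of that paper. Put $G:=\lfloor 2NW\rfloor-K$ and $d_0:=1+G/\log(NW)$, and let $D_N(f):=\sin(\pi Nf)/\sin(\pi f)$. For $W=N^{-\beta}$, $0<\beta<1$, and $0\le G=O(\log^2(NW))$, they include
\begin{align}
\Big||\hat w(f)|-\frac{|D_N(f)|}{\sqrt N}\Big|&\le \frac{Cd_0}{\sqrt{NW(W-f+d_0/N)}}&&(0\le f\le W),\label{wu1}\\
|\hat w(f)|&\le \frac{C\exp\big(-\frac{\pi^2G}{4\log(100NW+25)}\big)}{\sqrt{W+N(f^2-W^2)}}&&(W\le f\le \tfrac12),\label{wu2}
\end{align}
together with a second term for $|\hat w(0)|$. For $f\ge W/d_0$ the error in \eqref{wu1} is at least of the order of the Dirichlet term, so from there on only upper bounds are known.

We find the actual behavior of $\hat w$ at all frequencies, for a wider range of $K$ and $W$. The statement needs some notation. Set
\[
s:=\sin\pi W,\quad c:=Ns,\quad x:=\frac{\pi f}{s},\quad a:=\frac{\pi W}{s},\quad X:=\frac{\pi}{2s},\quad p(x):=1-\frac{\sin^2 sx}{s^2}.
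\]
Slepian's differential equation says that $u_k(x):=U_k(f)$ solves
\begin{equation}\label{ode}
(pu')'+\big(c^2(p-\delta)-s^2p\big)u=0
\end{equation}
for an eigenvalue $\delta=\delta_k$. Let $m$ be whichever of $K-1$ and $K$ is odd, and put
\[
q:=p-\delta_m,\qquad d:=1+c|\delta_m|,\qquad \ell:=\frac{d^{1/3}}{c},\qquad Q:=\max\Big(|p|,\frac1{cd}\Big)\max(|q|,\ell).
\]
The zero $a$ of $p$ is the band edge, and the zero of $q$ is the turning point of $u_m$. Define the elliptic integrals
\[
\Phi(x):=c\int_0^x\sqrt{q/p}\,dx,\qquad T(x):=\int_0^x\frac{dx}{p\sqrt{q/p}},
\]
with the principal root and a path passing below these two zeros. Let $L$ be the value of $T$ at the point where $q=\ell$. Set $\theta(x):=\pi T(x)/(2L)$ if $|q(x)|\ge\ell$, and $\theta(x):=\pi/2$ otherwise. Set
\[
J:=\Im\Phi(X),\qquad h:=-\Im\theta(X),\qquad \eps:=\frac1{Ld^{1/3}},\qquad \Lg r:=\log\Big(2+\frac1r\Big).
\]
Under the hypotheses of the theorem below, these parameters have the sizes
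\begin{equation}\label{sizes}
L\asymp\log\Big(2+\frac{NW}{G+1}\Big),\qquad d\asymp1+J\asymp 1+\frac GL,\qquad \frac1{(NW)^{1/3}}\lesssim\eps\lesssim\frac1{\log(NW)}.
\end{equation}
Finally, define
\begin{gather*}
Z(x):=\frac1{u_m'(0)}\Big(u_m(x)-\frac{i|p|}{c\sqrt Q}\,u_m'(x)\Big),\qquad H(x):=\frac{e^{-\Im\Phi(x)}}{Q^{1/4}\Lg(|p|+d/c)},\\
M(\theta):=\frac1{\sin\theta}-2i\sum_{n=1,3,5,\dots}\frac{e^{-in\theta}}{1+e^{2(J+nh)}}.
\end{gather*}

\begin{theorem}\label{main}
Fix $\tau\in(0,1/2)$. Assume that $W\le1/2-\tau$, that $\tau NW\le K\le2NW$, and that $NW$ is sufficiently large in terms of $\tau$. Then, for all $f\in(0,1/2]$,
\begin{equation}\label{formula}
S(f)=\frac{\pi N}{2L}\Re\big(Z(x)M(\theta(x))\big)+O\Big(\frac{\eps H(x)}{W}\Big),
\end{equation}
and the amplitude of the main term satisfies
\begin{equation}\label{amplitude}
\frac NL\,|Z(x)M(\theta(x))|\asymp\frac{H(x)}{\min(f,W)}.
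\end{equation}
All constants depend only on $\tau$.
\end{theorem}

We will see that $|M(\theta)\sin\theta-1|\le2e^{-2J}$. For large $J$, and up to the turning point, the sum $S$ therefore collapses to a multiple of $u_m/\sin\theta$, as it would by the Christoffel--Darboux formula for orthogonal polynomials. The series in $M$ accounts for the tapers in the plunge region. The formula has the following consequences.

\begin{theorem}\label{cor}
Under the hypotheses of Theorem \ref{main}, the following hold.
\begin{itemize}
\item[(i)] At the origin,
\[
|\hat w(0)|^2=N\sqrt{1-\delta_m}-\frac{\cot\pi W}{\pi}\log(1+e^{-2J})+O(\eps/W).
\]
\item[(ii)] For $f>0$ with $q(x)\ge q(0)/2$,
\[
S(f)=\frac{\pi}{2sL}\,\frac{\Im\big(e^{i\Phi(x)}M(\theta(x))\big)}{(q(0)p(x)q(x))^{1/4}}+O(\eps/W).
\]
\item[(iii)] For all $f\in[0,1/2]$,
\[
|\hat w(f)|\lesssim\frac{H(x)}{\sqrt N\min(f+1/N,W)}.
\]
The reverse inequality holds at $W$, at every critical point of $U_m$ in $(0,W)$, and somewhere in every subinterval of $(W,1/2]$ containing four zeros of $U_m$.
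\item[(iv)] Away from the origin,
\[
\max_{W/\log(NW)\le f\le1/2}|\hat w(f)|\asymp\frac{1}{Ld^{1/3}\sqrt W},
\]
and this size is reached at some $f\le W$ with $W-f=O(d/N)$.
\item[(v)] Outside the band,
\[
\max_{W\le f\le1/2}|\hat w(f)|\asymp\frac{e^{-J}}{L\sqrt W},\qquad\int_W^{1/2}|\hat w(f)|^2df\asymp\frac{e^{-2J}}{NW}.
\]
If $\log(G+2)=o(\log(NW))$, then $J=(1+o(1))\dfrac{\pi^2G}{2\log(NW)}+o(1)$.
\end{itemize}
\end{theorem}

In the range of \eqref{wu1} and \eqref{wu2} we have $L\asymp\log(NW)$ and $d\asymp d_0$. Part (ii), divided by $\sqrt{S(0)}$, then has a remainder smaller than that of \eqref{wu1} by the factor $d^{4/3}\log(NW)$. Near the edge, \eqref{wu1} allows a peak of height $\sqrt{d/W}$, and by (iv) the true height is smaller by the factor $d^{5/6}\log(NW)$. By (v), the true exponent outside the band is asymptotically twice that in \eqref{wu2}.

Part (iv) also decides whether $\hat w\to0$ uniformly on $[W/\log(NW),1/2]$, which \eqref{wu1} leaves undecided near $W$. In our range of $K$ this happens if and only if $WL^2d^{2/3}\to\infty$. For $W=N^{-\beta}$ with $0<\beta<2/5$ the condition reads $G\log^2N/N^{3\beta/2}\to\infty$, and for $2/5\le\beta<1$ it never holds. With the choice $G\asymp\log(NW)\log N$ of the original version of \cite{Wu}, the peak has order $N^{\beta/2}(\log N)^{-4/3}$. Hence the bound $O(N^{-3/8}W^{-9/8}\log(NW)\log N)$ stated there near $W$ fails for $\beta<3/5$. The revised theorem no longer asserts that bound. We do not treat $K=o(NW)$, and we do not claim that the remainder in \eqref{formula} is optimal.

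Section \ref{sec2} collects background, Section \ref{sec3} contains technical lemmas, and Section \ref{sec4} proves both theorems. Instead of bounding the terms of $S$ one by one, we write $S$ as a contour integral of a Green's function, which keeps the cancellation between the terms. This device, and the appearance of the reciprocal sine of a classical angle, go back to Kohn and Sham \cite{KS} for the particle density of a Schr\"odinger operator; see \cite{Ribeiro} for an approximation of that density through turning points. Uniform approximations of individual continuous prolate functions are in \cite{BK,Dunster}. Here the turning point may merge with a singular point of the equation, and the terms carry the weights $\lambda_k$. We handle this by bounding solutions from both sides, up to constants, for complex $\delta$. The Schwarz lemma then turns these bounds into asymptotics.

\section{Mathematical Background}\label{sec2}

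The hypotheses of Theorem \ref{main} are assumed from now on, so $c\asymp NW$ is large. Implied constants, large constants $C$ and small constants $\eta>0$ depend only on $\tau$, and may change from line to line.

\subsection{A short review of DPSWF}
We use the following facts from \cite{Slepian}; see also \cite{SB}. Up to a unimodular constant, $U_k(f)=\sum_j\vv_{k,j}e^{2\pi if(j-(N-1)/2)}$ with $\|\vv_k\|_2=1$. This function has the parity of $k$ and exactly $k$ zeros in $(-W,W)$. Moreover
\begin{equation}\label{inteq}
\int_{-W}^WD_N(f-f')U_k(f')\,df'=\lambda_kU_k(f),\qquad\int_{-W}^WU_k^2\,df=\lambda_k,
\end{equation}
where $1>\lambda_0>\dots>\lambda_{N-1}>0$. If $\vartheta_0>\vartheta_1>\cdots$ are the eigenvalues of Slepian's commuting tridiagonal matrix, then
\[
\frac{d}{df}\Big[(\cos2\pi f-\cos2\pi W)\frac{dU_k}{df}\Big]+\pi^2\big[(N^2-1)\cos2\pi f-4\vartheta_k\big]U_k=0.
\]
This is \eqref{ode} with $\delta_k=(4\vartheta_k-(N^2-1)\cos2\pi W)/(2c^2)<1$.

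The point $a$ is a regular singular point of \eqref{ode} with exponents $0,0$. Let $\psi(x,\delta)$ be the solution that is analytic at $a$ with $\psi(a,\delta)=1$. It is holomorphic in the strip $0\le\Re x\le X$ and entire in $\delta$, and $u_k=u_k(a)\psi(\cdot,\delta_k)$. By Sturm--Liouville theory, the number of zeros of $\psi(\cdot,\delta)$ in $(0,a)$ is a nonincreasing function of real $\delta$. Also, the zeros of $\delta\mapsto\psi'(0,\delta)$ are real and simple, and those in $[\delta_m,\infty)$ are $\delta_0,\delta_2,\dots,\delta_{m-1}$.

Fix a small $r_0=r_0(\tau)>0$ with $s^{-2}-1\ge8r_0$. Two more smallness conditions on $r_0$ appear in Lemmas \ref{param} and \ref{phase}. We let $\delta$ range over
\[
\Omega:=\{|\delta|\le3,\ \Re\delta\ge-2r_0,\ |1-\delta|\ge r_0/2\}.
\]
We write $q_\delta,d_\delta,\ell_\delta,Q_\delta$ for $q,d,\ell,Q$ with $\delta$ in place of $\delta_m$, and set
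\[
\omega:=c\sqrt{q_\delta/p}\quad\text{(principal root)},\qquad\mu:=\min(|p|,|q_\delta|,1).
\]
Since $|p|+|q_\delta|\ge|\delta|$, we always have $Q_\delta\gtrsim c^{-2}$. We will use the identities
\begin{equation}\label{pid}
(p')^2=4(1-p)(1-s^2+s^2p),\qquad p(z)-p(x)=\frac{\sin s(x-z)\,\sin s(x+z)}{s^2}.
\end{equation}
By the first one, $|p'|\asymp1$ wherever $\mu$ is small. Fix also a constant $x_0>0$ such that $|p-1|\le r_0/4$ for all complex $|x|\le3x_0$.

\subsection{Existing results on the Liouville--Green approximation}

\begin{theorem}[{\cite[Chapter 6, Theorem 11.1]{Olver}}]\label{LG}
Let $\omega\ne0$ and $\rho$ be holomorphic near a segment or half-line $I$ along which $\Im\int\omega\,dx$ is monotone. Suppose that $V_0:=\int_I|\omega^{-1/2}(\omega^{-1/2})''+\rho/\omega|\,|dx|$ is finite. Then $\Psi''+(\omega^2+\rho)\Psi=0$ has solutions $\omega^{-1/2}e^{\pm i\int\omega}(1+e_\pm)$ on $I$ with $|e_\pm|,|e_\pm'/\omega|\le e^{V_0}-1$. Each $e_\pm$ tends to $0$ at an end of $I$ where its exponential is smallest.
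\end{theorem}

The substitution $\Psi=\sqrt p\,u$ turns \eqref{ode} into this form, with $\rho=(1-s^2)/p^2$. For $|\Re x|\le X$ we have $\omega'/\omega=\delta p'/(2pq_\delta)$, $|p'|+|p''|\lesssim1+|p|$ and $|1-p|\gtrsim|x|^2$. Hence $V_0\lesssim V(I)$, where
\[
V(I):=\sup_I\frac1{|\omega|\mu}+\int_I\frac{|dx|}{|\omega|\mu^2(1+|x|^2)}.
\]
If $V=V(I)$ is small, \eqref{ode} therefore has solutions on $I$ with
\begin{equation}\label{wkb}
u_\pm=(pq_\delta)^{-1/4}e^{\pm i\int\omega}(1+O(V)),\qquad u_\pm'=\pm i\omega u_\pm(1+O(V)).
\end{equation}

\section{Technical lemmas}\label{sec3}

Given $R\ge4$, call $x\in[0,X]$ \emph{regular} for $\delta$ if $|p|\ge R/(cd_\delta)$ and $|q_\delta|\ge R\ell_\delta$. An interval $I$ of regular points has $V(I)\lesssim R^{-1/2}$. To see this, split it into three parts.
\begin{itemize}
\item The part where $|p|\le|\delta|/2$ is empty unless $c|\delta|\asymp d_\delta$. It contributes $O(c^{-1}(|\delta|\min|p|)^{-1/2})=O(R^{-1/2})$.
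\item The part where $|q_\delta|\le|\delta|/2$ contributes $O(c^{-1}|\delta|^{1/2}(R\ell_\delta)^{-3/2})=O(R^{-3/2})$.
\item On the rest $|p|\asymp|q_\delta|$, and the contribution is $O(1/R)$.
\end{itemize}
We fix $R=R(\tau)$ so large that the errors $O(V)$, here and in Lemma \ref{jost}, are below $1/100$. Since $\Im\omega$ has constant sign on $I$, \eqref{wkb} applies there.

The first lemma determines the size of $\psi$ in the norm
\[
\|u\|_x:=Q_\delta^{1/4}|u(x)|+c^{-1}Q_\delta^{-1/4}|p(x)u'(x)|.
\]

\begin{lemma}\label{env}
For $\delta\in\Omega$ and $x\in[0,X]$,
\begin{equation}\label{twosided}
\|\psi\|_x\asymp c^{-1/2}\exp\Big|\int_a^x|\Im\omega|\,dx\Big|.
\end{equation}
If $\Im\delta<0$ and $x\neq a$, then
\begin{equation}\label{dom}
|\psi+\psi'/(i\omega)|\ge|\psi-\psi'/(i\omega)|.
\end{equation}
If $\delta$ is real, $\psi$ has $\mathcal N(\delta)+O(1)$ zeros in $(0,a)$, where $\mathcal N(\delta):=\frac1\pi\int_0^a\Re\omega\,dx$.
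\end{lemma}

\begin{proof}
Let $\sigma$ be the sign of $x-a$, and let $\gamma=c\sqrt{-q_\delta/p}$ with $\Re\gamma\ge0$. Multiplying \eqref{ode} by $\bar\psi$ and integrating over the interval between $a$ and $x$ gives
\[
\sigma|p|\psi'\bar\psi=\int_{[a,x]}|p|\big(|\psi'|^2+(s^2+\gamma^2)|\psi|^2\big).
\]
As one moves away from $a$, the number $|p|\gamma^2/c^2=-\sigma\delta-|p|$ moves horizontally to the left. Its argument keeps its sign and does not decrease in modulus. So the integral lies in the sector between the directions $1$ and $\gamma(x)^2$, and $\Re(\sigma\psi'\bar\psi/\gamma)\ge0$. Equivalently,
\[
|\psi+\sigma\psi'/\gamma|\ge|\psi-\sigma\psi'/\gamma|.
\]
For $\Im\delta<0$ we have $\sigma\gamma=i\omega$, which proves \eqref{dom}.

On an interval of regular points, expand $\psi$ in the solutions \eqref{wkb}. By the last inequality, at each point the component decaying away from $a$ is at most twice the growing one. Thus the ratio of the two sides of \eqref{twosided} changes by a bounded factor across such an interval.

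The irregular points form at most two intervals, and $\int|\omega|=O(1)$ on them. Where $|p|\le\eta/(cd_\delta)$, the identity $p\psi'=\int_a^x(s^2p-c^2q_\delta)\psi$ gives $|\psi'|\lesssim cd_\delta\sup|\psi|$. Hence $|\psi-1|\le1/2$ and $\|\psi\|_x\asymp c^{-1/2}$ there, because $Q_\delta\asymp c^{-2}$. On each remaining irregular interval, $|p|$ and $Q_\delta$ vary by bounded factors and $\int c\sqrt{Q_\delta}/|p|=O(1)$. Gronwall's inequality for $(\psi,p\psi')$, applied in both directions, shows that $\|\psi\|_x$ also varies by a bounded factor. This proves \eqref{twosided}.

For real $\delta$, \eqref{wkb} counts the zeros on each regular interval up to $O(1)$. By Sturm comparison the irregular intervals contain $O(1)$ zeros.
\end{proof}

The points that are regular for $\delta_m$ and satisfy $pq>0$ form an \emph{inner interval} $[0,x^-]$ and an \emph{outer interval} $[x^+,X]$. We call $[x^-,x^+]$ the \emph{edge interval}; on it $|p|\lesssim d/c$. We also put
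\[
E(x):=c^{-1}Q^{-1/4}e^{-\Im\Phi(x)},\qquad\phi:=\pi/2-\Re\theta.
\]
For $0<\Re x<X$ and $\Im x<0$ we have $\Im p>0$, so $\omega$ is holomorphic there when $\Im\delta\le0$. For such $\delta$ we let $\Phi(x,\delta)=\int_0^x\omega\,dx$ along a path in this half-strip, and define $T(x,\delta)$ likewise. Then $\partial_\delta\Phi=-cT/2$. If $\Im\delta<0$, the path may be taken real.

\begin{lemma}\label{param}
The relations \eqref{sizes} and the formula for $J$ in Theorem \ref{cor}(v) hold, and $L\asymp\Lg(d/c)$. Moreover:
\begin{itemize}
\item[(a)] $-C/(c\log c)\le\delta_m\le1-8r_0$. Each subinterval of $[\delta_m,\delta_m+r_0]$ of length $1/c$ contains $O(\log c)$ of the $\delta_k$, and $[\delta_m+r_0/2,\delta_m+r_0]$ contains one with $k$ even.
\item[(b)] $\Phi(X,\delta)=cX+iJ(\delta)$, where $J(0)=0$ and
\begin{equation}\label{Jprime}
J'(\delta)=\frac c4\int_0^1\frac{dv}{\sqrt{v(1-v)(1-v\delta)(1-s^2+s^2v\delta)}}.
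\end{equation}
In particular $J=J(\delta_m)\ge-C/\log c$ and $h=\pi J'(\delta_m)/(cL)\asymp1/L$.
\item[(c)] On the edge interval $\phi=O(\eps)$. On $[0,X]$ we have $-C\eps\le\phi\le\pi/2$, $-h\le\Im\theta\le0$, $|Z|\asymp E$, and
\begin{equation}\label{thetasize}
L|\theta|\asymp\min(x,1)\Lg(|p|+d/c).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We have $\mathcal N(0)=NW$ and $\mathcal N(1)=0$. Using $p$ as the variable of integration and \eqref{pid},
\[
-\mathcal N'(\delta)=\frac c{2\pi}\int_{p>\max(\delta,0)}\frac{dx}{\sqrt{pq_\delta}}\asymp c\Lg|\delta|,\qquad-\mathcal N'(\delta)=\frac{c\,(\log(1/|\delta|)+O(1))}{4\pi\cos\pi W},
\]
with constants independent of $r_0$. The function $u_m$ has $(m-1)/2$ zeros in $(0,a)$, and this number lies between $\tau NW/2-1$ and $NW$. By Lemma \ref{env}, $\psi$ has fewer zeros at $\delta=1-8r_0$ if $r_0$ is small, and more at $\delta=-C/(c\log c)$ if $C$ is large. This locates $\delta_m$. The rest of (a) follows from $k/2=\mathcal N(\delta_k)+O(1)$.

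For (b), first take $0<\delta<1$. Move the path down the imaginary axis and back up the line $\Re x=X$. On both lines $\omega$ is real, and $\omega\to c$ at infinity, so $\Re\Phi(X,\delta)=cX$. Along the real axis, $\Im\Phi(X,\delta)=c\int_{0<p<\delta}\sqrt{(\delta-p)/p}\,dx$. Differentiating and putting $p=v\delta$ gives \eqref{Jprime}, which extends to the other $\delta$ by analytic continuation.

Direct integration gives $L\asymp\Lg(d/c)$. Also $G=2\mathcal N(0)-2\mathcal N(\delta_m)+O(1)$, so $G\asymp dL$ if $c\delta_m\ge1$, and $G=O(\log c)$ otherwise. By \eqref{Jprime}, $J$ is comparable to $c\delta_m$. These facts give \eqref{sizes}. More precisely, $J=\pi c\delta_m(1+O(\delta_m))/(4\cos\pi W)$, so
\[
G=\frac{2J}{\pi^2}\Big(\log\frac1{|\delta_m|}+O(1)\Big)+O(1).
\]
Suppose $\log(G+2)=o(\log c)$. If $|\delta_m|\ge1/(c\log c)$, then $\log(1/|\delta_m|)=(1+o(1))\log c$. Otherwise $G=O(1)$ and $J=o(1)$. The formula in Theorem \ref{cor}(v) follows in both cases.

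For (c), note that on the regular part of the edge interval the integrand of $T$ is negative imaginary. The irregular part changes $T$ by $O(d^{-1/3})$ between points with $|q|\ge\ell$, and hence changes $\theta$ by $O(\eps)$. For large $d$ this follows by integrating along the real axis, and for bounded $d$ by passing below the zeros at distance $\asymp1/c$. On the outer interval $T=T(X)+\int_x^X|pq|^{-1/2}$, and $T(X)$ is imaginary by (b). The claims about $\theta$ follow by integration. Finally, $|Z|\asymp Q^{-1/4}\|u_m\|_x/(c\|u_m\|_0)\asymp E$ by \eqref{twosided} and $u_m(0)=0$.
\end{proof}

From now on we use the variables
\[
t:=\delta-\delta_m,\qquad r:=|t|,\qquad n:=cLt/\pi .
\]
Note that $nh=J'(\delta_m)t$ and $r/\ell=\pi\eps|n|$. By \emph{the ray} we mean $\{t=re^{-i\pi/4}:r\ge0\}$. Let $\Gamma\subset\Omega$ be the path that follows the ray from $\delta_m$ until $r=r_0$, continues horizontally until $\Re\delta=2$, and then goes vertically to $\delta=2$.

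\begin{lemma}\label{phase}
For $\delta\in\Gamma$ and $x\in[0,X]$,
\[
\Im\Phi(x,\delta)-\Im\Phi(x,\delta_m)\ge\eta cr\min(x,1)\Lg(|p|+r+d/c)-C.
\]
\end{lemma}

\begin{proof}
Let $x\le a$. The integrand of $T(x,\delta)$ has argument in $[-\pi/2,0]$. Hence $\Im\Phi$ increases along the horizontal part of $\Gamma$, and on the ray
\[
\frac{d}{dr}\Im\Phi\ge\frac{c}{2\sqrt2}\int_0^x\frac{dx}{p+|\delta|}\gtrsim c\min(x,1)\Lg(p(x)+|\delta|).
\]

Let $x>a$ and $q(x)\le0$. Then
\[
\partial_\delta\Phi=iJ'(\delta)-\frac c2\int_x^X\frac{dx}{\sqrt{|p|(|q|+t)}}.
\]
On the ray with $r\le r_0$, this integrand has argument in $[0,\pi/8]$, while \eqref{Jprime} gives $|\arg J'|\le\pi/8$ and $|J'|\asymp c$. So
\[
\frac d{dr}\Im\Phi\gtrsim c+c\int_x^X\frac{dx}{|p|+|\delta|}\gtrsim c\Lg(|p(x)|+|\delta|).
\]
For $x>a$, the function $\Im\Phi(x,\delta)$ decreases in $x$, and $\Im\Phi(x,\delta_m)=J+O(1)$. This has two uses. Points $x>a$ with $q(x)>0$, which exist only if $\delta_m<0$, reduce to the turning point. On the horizontal part it suffices to treat $x=X$, where $\Re J'\ge0$ by \eqref{Jprime}.

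On the vertical part, $\Im\Phi(x,\delta)=\Im\Phi(x,2)+O(cr_0\min(x,1))$, and $\Im\Phi(x,2)-\Im\Phi(x,\delta_m)\gtrsim c\min(x,1)$. Both constants are independent of $r_0$, so the claim follows for small $r_0$.
\end{proof}

Next we introduce the solutions that decay at $\pm i\infty$, the analogues of the Jost solutions of scattering theory. In the variable $e^{2isx}$, equation \eqref{ode} has a regular singular point at $0$ with exponents $(1\pm N)/2$. Let $j_+$ be the Frobenius solution with the larger exponent. It equals $e^{i(N+1)sx}$ times a power series in $e^{2isx}$, is holomorphic for $\Im x>0$, and extends to the real axis with at most logarithmic singularities at the zeros of $p$. The next proof shows that $j_+(0)\neq0$ for $r\le r_0$, and we normalize $j_+(0)=1$.

Write $F^*(\delta):=\overline{F(\bar\delta)}$ and put $j_-(x):=j_+(-x)$, so that $j_-=j_+^*$ for real $x$. With $[u,v]:=p(uv'-u'v)$, set
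\[
\alpha:=[j_-,\psi],\qquad y:=\frac{j_+}{[j_-,j_+]}.
\]
The number $\alpha$ is the same on both sides of $a$, because $j_-$ and $\psi$ are holomorphic in the lower half-strip. Since $j_-'(0)=-j_+'(0)$ and $\psi(0,\delta_m)=0$, we have
\begin{equation}\label{decomp}
\psi=\alpha y+\alpha^*y^*,\qquad2\psi'(0,\delta)=\alpha+\alpha^*,\qquad\alpha(\delta_m)=\psi'(0,\delta_m).
\end{equation}
For $x$ in the inner or outer interval, let
\[
b=b(x):=\min(|q(x)|/4,r_0)\ge\ell,\qquad Z_0:=2y(x,\delta_m),\qquad A:=(q_\delta(0)pq_\delta)^{-1/4},
\]
and let $V_x$ be the value of $1/(\omega\mu)$ at $(x,\delta_m)$.

\begin{lemma}\label{jost}
Let $x$ lie in the inner or outer interval. Then $\Phi(x,\cdot)$ continues holomorphically to the disc $r\le b$, and there
\begin{gather}
j_-=q_\delta(0)^{1/2}Ae^{-i\Phi}(1+O(V_x)),\qquad j_\pm'=\pm i\omega j_\pm(1+O(V_x)),\label{j1}\\
2y=-\frac ic\,Ae^{i\Phi}(1+O(V_x)),\label{y1}\\
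2y=Z_0\exp\Big(-in\theta+O\Big(\frac rb+\frac{cr^2}{\sqrt{b(b+d/c)}}\Big)\Big).\label{y2}
\end{gather}
For $r\le\ell$ the error in \eqref{y2} is $O(\eps|n|)$. Furthermore,
\begin{equation}\label{Z0}
\Re Z_0=\Re Z,\qquad|Z_0-Z|\lesssim V_xE,\qquad|\phi|V_x\lesssim\eps.
\end{equation}
For $0\le x\le x_0$ and $r\le r_0$,
\begin{equation}\label{second}
\frac{j_+'}{j_+}=i\omega-\frac{(pq_\delta)'}{4pq_\delta}+O(1/c).
\end{equation}
\end{lemma}

\begin{proof}
For $v\in[0,1]$, the number $v\delta_m$ is a value of $p$ at a real point. The modulus of the sine grows as its argument moves vertically away from the real axis. So \eqref{pid} gives, for real $\xi$,
\[
|p(x+i\xi)-v\delta|\ge|p(x)-v\delta_m|-vr\ge(1-v)|p(x)|+\tfrac34v|q(x)|.
\]
Hence $q_\delta/p\notin(-\infty,0]$ and $\Re\omega>0$ on the vertical line through $x$, and Theorem \ref{LG} applies along it. If $\mu(x)\asymp1$, this line has $V=O(1/c)$. If $\mu(x)$ is small, then \eqref{pid} gives $|p|\asymp|p(x)|+|\xi|$ and $|q_\delta|\asymp|q(x)|+|\xi|$ for $|\xi|\le1$, and $\mu\asymp1$ for $|\xi|\ge1$. In both cases, integration along the line yields
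\[
V\lesssim V_x\lesssim R^{-1/2},\qquad\int|p|^{-1/2}|q_\delta|^{-3/2}d\xi\lesssim(b(b+d/c))^{-1/2}.
\]
The same applies to the imaginary axis, since $b(0)=r_0$.

The solutions \eqref{wkb} that decay at $\pm i\infty$ are multiples of $j_\pm$. Comparing the two vertical lines at infinity gives \eqref{j1}, where $\Phi$ and $A$ are continued down the imaginary axis and back up to $x$. This path provides the continuation in $\delta$, and shows that
\begin{equation}\label{taylor}
\Phi(x,\delta)=\Phi(x,\delta_m)-n\theta+O\big(cr^2(b(b+d/c))^{-1/2}\big).
\end{equation}
Since $[j_-,j_+]=2i\omega pj_-j_+(1+O(V_x))$, we get \eqref{y1}. The logarithm of the ratio of $ye^{-i\Phi}$ to its value at $\delta_m$ is holomorphic and bounded for $r\le b$. By the Schwarz lemma it is $O(r/b)$, which proves \eqref{y2}. For $r\le\ell$ the errors in \eqref{y2} and \eqref{taylor} are $O(r/\ell)$, because $b\ge\ell$ and $c^2\ell^3=d/c$.

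By \eqref{decomp}, $u_m/u_m'(0)=\Re Z_0$. Differentiating and using \eqref{j1} gives the first two parts of \eqref{Z0}, since $|p|/(c\sqrt Q)=1/\omega$ here. If $\mu\asymp1$, the third part follows from $V_x\lesssim1/c$. If $\mu$ is small, then $|\int_{x^\pm}^x\omega|\lesssim\omega(x)\mu(x)$, and so
\[
|\phi|\lesssim\eps+\frac1L\Big|\int_{x^\pm}^x\frac{\omega}{c|q|}\,dx\Big|\lesssim\eps(1+1/V_x).
\]

Finally, the vertical lines through $[-2x_0,2x_0]$ show that $j_+$ is a constant multiple of $(pq_\delta)^{-1/4}e^{i\int_0^x\omega}(1+O(1/c))$ in the disc $|x|\le2x_0$. Cauchy's estimate gives \eqref{second}.
\end{proof}

The next lemma is a form of Slepian's asymptotic formulas for $\lambda_k$ \cite{Slepian}. We prove it because we need an error term.

\begin{lemma}\label{eig}
If $k$ is even and $0<\delta_k-\delta_m\le r_0$, then
\[
\frac{1-\lambda_k}{\lambda_k}=e^{-2J(\delta_k)}(1+O(1/c)).
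\]
\end{lemma}

\begin{proof}
Let $u=u_k$ and $j=j_+(\cdot,\delta_k)$. The product $uj$ has period $2X$, is holomorphic in the upper half-plane, tends to $0$ at $i\infty$, and has at most logarithmic singularities on the real axis. Hence $\int_{-a}^{2X-a}uj\,dx=0$.

The equation is symmetric about $0$ and about $X$, and $u$ is even or odd about each of these points. On $(-a,a)$ write $j$ as $\beta_0u$ plus a solution of the opposite parity about $0$. On $(a,2X-a)$ write $j$ as $\beta_Xu$ plus a solution of the opposite parity about $X$. Then $\beta_0\lambda_k+\beta_X(1-\lambda_k)=0$.

At either center, we have $u'=0$ and $\beta=j/u$, or $u=0$ and $\beta=j'/u'$. In both cases $|\beta|=|pjj'|/|[u,j]|$, and $[u,j]$ is a nonzero constant. By \eqref{j1}, $|pjj'|=c\,q_{\delta_k}(0)^{1/2}e^{2\Im\Phi}(1+O(1/c))$ at $0$ and at $X$. The claim follows.
\end{proof}

Put $\Lambda(n):=(1+e^{-2(J+nh)})^{-1}$. Since $J\ge-C/\log c$, this function is holomorphic and bounded in the sector $|\arg n|\le\pi/4$, and there $|1-\Lambda(n)|\lesssim e^{-\eta cr}$. For $z\in\mathbb C$ define the model function
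\begin{equation}\label{model}
g_z(n):=-\frac{ze^{-in\theta}+e^{-i\pi n}\bar ze^{in\bar\theta}}{1+e^{-i\pi n}}=-e^{n\Im\theta}\,\frac{\Re z\cos n\phi-\Im z\sin n\phi}{\cos(\pi n/2)}.
\end{equation}
On the ray, $|1+e^{-i\pi n}|\asymp1$ and $|g_z(n)|\lesssim|z|e^{-\eta|n\theta|}$ by Lemma \ref{param}(c).

\begin{lemma}\label{Mlem}
Let $\theta=\theta(x)$ with $x>0$, and put $P:=M(\theta)\sin\theta$. Then
\begin{equation}\label{modelint}
\Im\int_{\rm ray}\Lambda(n)g_z(n)\,dn=\Re(zM(\theta)).
\end{equation}
Moreover $|P|\le1$, $|P-1|\le2e^{-2J}$, $\Re P\ge1/5$, and $|\Im M(\theta)|\lesssim|\phi|/|\theta|$.
\end{lemma}

\begin{proof}
The function $g_z$ is real on the real axis, and its residue at an odd integer $n$ is $\frac2\pi\Re(ize^{-in\theta})$. If $\Im\theta<0$, then $M(\theta)=2i\sum\Lambda(n)e^{-in\theta}$, summed over odd $n\ge1$, and the residue theorem in the sector gives \eqref{modelint}. Real $\theta$ follows by continuity.

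Summation by parts gives
\[
P=\Lambda(1)+\sum_{j\ge1}\Delta_je^{-2ij\theta},\qquad\Delta_j:=\Lambda(2j+1)-\Lambda(2j-1)>0.
\]
The coefficients sum to $1$, which proves the two upper bounds for $P$. If $J\ge0$, the sequence $\Delta_je^{2j\Im\theta}$ decreases. The formula for the Dirichlet kernel gives $\sum_{j=1}^k\cos jv\ge-k/2-3/4$ for real $v$. So by Abel summation
\[
\Re P\ge\Lambda(1)-\tfrac12(1-\Lambda(1))-\tfrac34\Delta_1\ge\tfrac14-O(\eps),
\]
where we used $\Delta_1\lesssim he^{-2J}\lesssim\eps$. If $J<0$, replacing $J$ by $0$ changes the coefficients by $O(|J|)=O(1/\log c)$ in total. Thus $\Re P\ge1/5$.

Since $|\sin\theta|\asymp|\theta|$, we obtain $|M|\asymp1/|\theta|$. This gives the last claim when $\phi\ge\pi/4$. For $|\phi|\le\pi/4$ use \eqref{modelint} with $z=i$ and the bound $|g_i(n)|\lesssim|n\phi|e^{-\eta|n|}$.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{cor}}\label{sec4}

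We first express $S$ through the Green's function
\[
g(x,\delta):=-\psi(x,\delta)/\psi'(0,\delta).
\]

\begin{lemma}\label{contour}
For $f\in[0,1/2]$,
\[
S(f)=\frac{\pi N}{2L}\Im\int_\Gamma\Lambda(n)g(x,\delta)\,dn+O(\eps H/W).
\]
\end{lemma}

\begin{proof}
Differentiating \eqref{ode} in $\delta$ gives $[\psi,\partial_\delta\psi]'=c^2\psi^2$. At $\delta_k$ with $k$ even, it follows that $-\psi(0)\,\partial_\delta\psi'(0)=c^2\int_0^a\psi^2$. By \eqref{inteq},
\[
\operatorname*{Res}_{\delta=\delta_k}g=\frac{2s}{\pi c^2}\,\frac{U_k(0)U_k(f)}{\lambda_k}.
\]
Let $t_k,n_k$ be the values of $t,n$ at $\delta_k$. Integrating over $\Gamma$ and its mirror image, we get
\[
\frac{\pi N}{2L}\Im\int_\Gamma\Lambda g\,dn=\sum_{k<m,\ k\text{ even}}\frac{\Lambda(n_k)}{\lambda_k}U_k(0)U_k(f).
\]
It remains to compare $\Lambda(n_k)$ with $\lambda_k$.

By Lemma \ref{eig} and monotonicity, all these $\lambda_k$ exceed $1/3$. Also $|U_k(f)|\lesssim\sqrt N/(1+x)$, by the bound $|U_k|\le\sqrt N$ for $f\le2W$, and by \eqref{inteq} and the Cauchy--Schwarz inequality for $f\ge2W$.

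Suppose $t_k\le r_0$. By \eqref{Jprime}, $J(\delta_k)=J+n_kh+O(ct_k^2)$, and both $J(\delta_k)-J$ and $n_kh$ are comparable to $ct_k$. Lemma \ref{eig} then gives $|\lambda_k-\Lambda(n_k)|\lesssim c^{-1}e^{-2J-\eta ct_k}$. Moreover $|U_k(0)|\lesssim W^{-1/2}$, by \eqref{wkb} on $[0,x_0]$ and $\int U_k^2\le1$.

For the $O(c)$ remaining indices, Lemma \ref{param}(a) and monotonicity show that $1-\lambda_k$ and $1-\Lambda(n_k)$ are $O(e^{-2J-\eta c})$. Summing with the count in Lemma \ref{param}(a), the total error is
\[
O\Big(\frac{e^{-2J}\log c}{(1+x)W\sqrt c}\Big).
\]
This is enough, because $\eps\gtrsim c^{-1/3}$ and $H\gtrsim e^{-J}/((1+x)\log c)$.
\end{proof}

Let $\varrho:=\alpha^*/\alpha$ be the reflection coefficient of the band edge, and put $D(r):=\exp(-\eta cr\Lg(r+d/c))$. The function $r\Lg(r+d/c)$ is increasing, is at least $r\log2$, and is comparable to $\ell L=1/(c\eps)$ when $r\asymp\ell$. Hence, for any $r_1\asymp\ell$,
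\begin{equation}\label{tail}
\int_{r_1}^\infty D(r)\,cL\,dr\lesssim Le^{-\eta/\eps}\lesssim\eps.
\end{equation}

\begin{lemma}\label{refl}
There is $r_1\le\ell$ with $r_1\asymp\ell$ such that the following hold.
\begin{itemize}
\item[(a)] For $r\le r_1$ and $x$ in the edge interval,
\begin{align*}
\alpha(\delta)&=\psi'(0,\delta_m)\,e^{nh+i\pi n/2}(1+O(\eps|n|)),\qquad\varrho=e^{-i\pi n}(1+O(\eps|n|)),\\
\psi(x,\delta)&=\psi'(0,\delta_m)\,e^{n(h+\Im\theta)}(\Re Z+O(\eps|n|E)).
\end{align*}
\item[(b)] For $x$ in the inner or outer interval and $\delta$ on the ray with $r_1\le r\le b(x)$, we have $|\varrho|\lesssim D(r)$ and $|\varrho y^*(x,\delta)|\lesssim E(x)D(r)$.
\item[(c)] For $\delta\in\Gamma$ and $x\in[0,X]$,
\[
|g(x,\delta)|\lesssim E(x)\exp\big(-\eta cr\min(x,1)\Lg(|p|+r+d/c)\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $r\le\ell$, so that $Q_\delta\asymp Q$ and $|n|\lesssim1/\eps$. We compare the exponents in \eqref{twosided} at $\delta$ and at $\delta_m$. The points of the edge interval that are irregular for $\delta_m$ contribute $O(1)$ to both exponents, and $O(\eps)$ to $h+\Im\theta$. At the regular points between $x^-$ and $x^+$ we have $|\Im\omega|=c\Re\sqrt{(|q|+t)/p}$. We expand this to first order in $t$. The integrated remainder is $O(c\ell^2\int p^{-1/2}|q|^{-3/2})=O(1)$. Therefore, on the edge interval,
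\begin{equation}\label{shift}
\|\psi(\cdot,\delta)\|_x\lesssim|e^{n(h+\Im\theta)}|\,\|\psi(\cdot,\delta_m)\|_x.
\end{equation}
So $\psi(x,\delta)e^{-n(h+\Im\theta)}/\psi'(0,\delta_m)$ is holomorphic and $O(E)$ for $r\le\ell$. It equals $\Re Z$ at the center, and the Schwarz lemma gives the formula for $\psi$.

Now evaluate $\alpha=[j_-,\psi]$ at $x^-$, where $\theta=\pi/2+O(\eps)$ is real. By \eqref{j1} and \eqref{taylor}, $\|j_-\|_{x^-}\lesssim|e^{i\pi n/2}|$. By \eqref{twosided}, $c\|\psi(\cdot,\delta_m)\|_{x^-}\asymp|\psi'(0,\delta_m)|$. With \eqref{shift}, this shows that $\alpha e^{-nh-i\pi n/2}/\psi'(0,\delta_m)$ is bounded for $r\le\ell$. It equals $1$ at the center by \eqref{decomp}, so the Schwarz lemma gives the formula for $\alpha$. Choose $r_1$ so that the error in that formula is at most $1/2$. The formula for $\varrho$ follows.

(b) Choose $x'$ in the same interval as $x$ with $|q(x')|=\max(4r,|q(x^\pm)|)$. Then $x'$ lies between $x$ and the edge, $r\le b(x')$, $x'\gtrsim1$ and $|p(x')|\lesssim r+d/c$. By \eqref{dom}, \eqref{decomp} and \eqref{j1}, we have $\alpha\ne0$ and $|\varrho y^*(x')|\le2|y(x')|$. The exponential factor of $y^*$ decreases away from $a$. So \eqref{y1} gives
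\[
|\varrho y^*(x)|\lesssim c^{-1}Q(x)^{-1/4}e^{-\Im\Phi(x',\delta)}\lesssim E(x)D(r),
\]
by Lemma \ref{phase} at $x'$ and the equality $\Im\Phi(x',\delta_m)=\Im\Phi(x,\delta_m)$. Taking $x=0$ bounds $\varrho$.

(c) We claim that $|\psi'(0,\delta)|\gtrsim c\|\psi\|_0$ on $\Gamma$. On the ray, (a) and (b) give $|\varrho|\lesssim1$ and $|1+\varrho|\gtrsim1$, and the claim follows from \eqref{decomp}. On the rest of $\Gamma$ we have $\Im\omega\gtrsim c$ on $[0,3x_0]$. Expand $\psi$ in the solutions \eqref{wkb} on this interval and apply \eqref{dom} at $3x_0$. The $u_-$ component is then exponentially small relative to $\psi$ on $[0,2x_0]$, so
\begin{equation}\label{far}
\psi'/\psi=i\omega+O(1)\quad\text{on }[0,2x_0].
\end{equation}
This proves the claim. By \eqref{twosided} we get $|g|\lesssim c^{-1}Q_\delta^{-1/4}e^{-\Im\Phi(x,\delta)}$.

On $\Gamma$ we have $|q_\delta|\gtrsim|q|$ and $d_\delta\gtrsim d$. Hence $Q_\delta\gtrsim Q$ if $|p|\ge1/(cd)$, and otherwise $Q\asymp c^{-2}\lesssim Q_\delta$. Lemma \ref{phase} finishes the proof.
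\end{proof}

We now compare $g$ with the model \eqref{model} in three ranges of frequencies. Write
\[
\mathcal R(z):=\Im\int_\Gamma\Lambda g\,dn-\Re(zM(\theta))=\Im\Big(\int_\Gamma\Lambda g\,dn-\int_{\rm ray}\Lambda g_z\,dn\Big).
\]

\begin{lemma}[$f$ near the turning point or the band edge]\label{edge}
On the edge interval, $\mathcal R(Z)=O(\eps E)$.
\end{lemma}

\begin{proof}
On the ray with $r\le r_1$, Lemma \ref{refl}(a) and \eqref{decomp} give
\[
g=-e^{n\Im\theta}\,\frac{\Re Z+O(\eps|n|E)}{\cos(\pi n/2)}.
\]
The same formula holds for $g_Z$, since $\phi=O(\eps)$. The difference is $O(\eps E|n|e^{-\eta|n|})$, whose integral is $O(\eps E)$. For $r\ge r_1$ both functions are $O(ED(r))$, and \eqref{tail} applies.
\end{proof}

In the inner and outer intervals we separate a direct and a reflected wave. By \eqref{decomp} and \eqref{model},
\[
g+2y=-\frac{2\varrho(y^*-y)}{1+\varrho},\qquad g_{Z_0}+Z_0e^{-in\theta}=-\frac{e^{-i\pi n}(\bar Z_0e^{in\bar\theta}-Z_0e^{-in\theta})}{1+e^{-i\pi n}}.
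\]
On the ray with $r\le b$, both $2y$ and $Z_0e^{-in\theta}$ are $O(Ee^{-\eta|n\theta|})$, by \eqref{y1}, \eqref{thetasize} and Lemma \ref{phase}. Using \eqref{y2} and $|e^u-e^v|\le|u-v|\max(|e^u|,|e^v|)$, we get for the direct wave
\begin{equation}\label{direct}
|2y-Z_0e^{-in\theta}|\lesssim E\,\frac{r(1+cr)}{b}\,e^{-\eta|n\theta|}.
\end{equation}
For $r\le r_1$ the two reflected waves differ by $O(\eps E|n|e^{-\eta|n|})$, by Lemma \ref{refl}(a) and \eqref{y2}. The first is $O(ED(r))$ for $r_1\le r\le b$ by Lemma \ref{refl}(b), and the second is $O(ED(r))$ for all $r\ge r_1$. By \eqref{tail},
\begin{equation}\label{reflected}
\int_{{\rm ray},\ r\le b}\big|(g+2y)-(g_{Z_0}+Z_0e^{-in\theta})\big|\,|dn|\lesssim\eps E.
\end{equation}

\begin{lemma}[$f$ away from $0$ and from the edge]\label{mid}
If $x\ge x_0$ lies in the inner or outer interval, then $\mathcal R(Z_0)=O(\eps E/|\theta|)$.
\end{lemma}

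\begin{proof}
For $r\ge b$ we have $\Lg(|p|+r+d/c)\asymp\Lg(r+d/c)$. So $g$ and $g_{Z_0}$ are $O(ED(r))$ there, and they contribute $O(\eps E)$. For $r\le b$ the reflected waves are covered by \eqref{reflected}. Put $\kappa:=\Lg(|p|+d/c)\asymp L|\theta|$. Then $\kappa\gtrsim1$ and $b\kappa\gtrsim b\Lg(b+d/c)\gtrsim\ell L$. By \eqref{direct}, the direct waves contribute at most a constant times
\[
E\int_0^\infty\frac{r(1+cr)}be^{-\eta c\kappa r}cL\,dr\lesssim\frac{EL}{cb\kappa^2}\lesssim\frac{\eps E}{|\theta|}.\qedhere
\]
\end{proof}

\begin{lemma}[$f$ close to $0$]\label{center}
For $0<x\le x_0$ we have $\mathcal R(Z_0)=O(\eps/c+L/c^2)$.
\end{lemma}

\begin{proof}
Here $E\asymp1/c$, $b=r_0$ and $\theta\asymp x/L$. Put $\tilde g:=ic^{-1}Ae^{i\Phi(x,\delta)}$. Since $2y=j_+/j_+'(0)$ and $p'(0)=0$, integrating \eqref{second} gives
\begin{equation}\label{fine}
-2y=\tilde g\,(1+O(x/c))(1+O(c^{-2}))\qquad(r\le r_0).
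\end{equation}
The last factor is $i\omega(0)/j_+'(0)$, which is real at $\delta_m$. As $|\sin\Phi(x)|\lesssim cx$, it follows that, with $A$ and $\Phi$ taken at $\delta_m$,
\begin{equation}\label{ReZ}
\Re Z_0=c^{-1}A\sin\Phi+O(x/c^2).
\end{equation}

On the part of $\Gamma$ off the ray, let $\chi:=\psi'/\psi-i\omega+(pq_\delta)'/(4pq_\delta)$. By \eqref{far}, $\chi=O(1)$ on $[0,2x_0]$. The Riccati equation for $\psi'/\psi$ then gives $\chi'+2i\omega\chi=O(1)$. We integrate this leftwards from $2x_0$ and use $\Im\omega\gtrsim c$, obtaining $\chi=O(1/c)$ on $[0,x_0]$. Hence $g=\tilde g\,(1+O(x/c+c^{-2}))$ on this part of $\Gamma$.

By Lemma \ref{phase}, $\int_\Gamma|e^{i\Phi}|\,|d\delta|\lesssim\min(1,1/(cx))$. So the relative errors just found contribute $O(L/c^2)$ to the integral in $n$. In view of \eqref{reflected}, it remains to prove that
\begin{equation}\label{last}
\Im\int_\Gamma\Lambda\tilde g\,dn=-\Im\int_{\rm ray}\Lambda Z_0e^{-in\theta}dn+O(L/c^2).
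\end{equation}

First replace $\Lambda$ by $1-\Lambda=O(e^{-\eta cr})$. By \eqref{direct} and \eqref{fine}, $|\tilde g+Z_0e^{-in\theta}|\lesssim c^{-1}(r+cr^2+c^{-1})$ on the ray for $r\le r_0$. The parts with $r\ge r_0$ are exponentially small. So the two integrals differ by $O(L/c^2)$.

Next replace $\Lambda$ by $1$. We have $\tilde g=-2c^{-2}(A/T)\,\partial_\delta e^{i\Phi}$. Taylor expansion in $x$ gives $A/T=1/x+O(x)$ in a fixed neighborhood of $\Gamma$, so $\partial_\delta(A/T)=O(x)$. Integrate by parts. The boundary term at $\delta=2$ is real, and therefore
\[
\Im\int_\Gamma\tilde g\,dn=\frac{A\sin\Phi}{c\theta}\Big|_{\delta=\delta_m}+O(L/c^2).
\]
On the other hand, $-\Im\int_{\rm ray}Z_0e^{-in\theta}dn=\Re Z_0/\theta$. By \eqref{ReZ} the two agree up to $O(L/c^2)$, which proves \eqref{last}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Estimate \eqref{amplitude} follows from $|Z|\asymp E$, $|M|\asymp1/|\theta|$ and \eqref{thetasize}. By Lemma \ref{contour}, it remains to show that $N|\mathcal R(Z)|/L\lesssim\eps H/W$.

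In the inner and outer intervals, \eqref{Z0} gives $|\mathcal R(Z)-\mathcal R(Z_0)|\lesssim V_xE|\Im M|$. For $x\ge x_0$ this is $O(\eps E/|\theta|)$, by Lemma \ref{Mlem} and \eqref{Z0}. Lemmas \ref{edge} and \ref{mid} thus give $\mathcal R(Z)=O(\eps E/|\theta|)$ for all $x\ge x_0$, and there $NE/(L|\theta|)\asymp H/W$.

For $x\le x_0$, $\theta$ is real, so $|\Im M|\le2\sum_n(1-\Lambda(n))\lesssim L$, while $V_x\lesssim1/c$. Lemma \ref{center} gives $\mathcal R(Z)=O(\eps/c+L/c^2)$. This suffices, because $H\asymp1$ and $\eps\gtrsim c^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cor}]
(i) As $x\to0$, we have $\Re Z/\sin\theta\to2L\sqrt{q(0)}/\pi$ and $\Im Z\to-1/(c\sqrt{q(0)})$. So \eqref{formula} gives
\[
S(0)=N\sqrt{q(0)}-\frac{\pi}{Ls\sqrt{q(0)}}\sum_{n=1,3,\dots}(1-\Lambda(n))+O(\eps/W).
\]
By comparison with an integral, the sum is $(4h)^{-1}\log(1+e^{-2J})+O(e^{-2J})$. By Lemma \ref{param}(b), $hL=\pi^2(1+O(\delta_m))/(4\cos\pi W)$. Since $e^{-2J}(|\delta_m|+1/L)\lesssim\eps$, (i) follows. In particular $S(0)\asymp N$.

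(ii) In this range \eqref{y1}, \eqref{Z0} and \eqref{ReZ} show that $Z+ic^{-1}Ae^{i\Phi}$ has real part $O(x/c^2)$ and imaginary part $O(c^{-2})$. Also $\Re M=O(L/x)$ and $\Im M=O(L)$. Replacing $Z$ by $-ic^{-1}Ae^{i\Phi}$ in \eqref{formula} therefore costs $O(1/(cW))$.

(iii) The upper bound follows from Theorem \ref{main}, and from $|\hat w|\le\sqrt N$ when $f\le1/N$. The reverse bound holds wherever $|\Re(ZM)|\gtrsim|ZM|$. For $x\le a$ we have $\arg\sin\theta=O(\eps)$, so $\Re M\gtrsim|M|$ by Lemma \ref{Mlem}. This settles $x=a$ and the critical points of $u_m$, where $Z$ is real.

For $x>a$ we have $-\pi/2\le\arg\sin\theta\le O(\eps)$, so $\arg M$ stays in an interval of length $3\pi/2$. The curve $Z$ crosses the imaginary axis exactly at the zeros of $u_m$, always counterclockwise. Across four consecutive zeros, $\arg Z$ thus grows by $3\pi$, and $\arg(ZM)$ grows by at least $3\pi/2$. The latter is continuous, except for a possible jump of size $O(\eps)$ where $|q|=\ell$. So it comes within $O(\eps)$ of a multiple of $\pi$.

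(iv) We claim that $H\lesssim\eps\sqrt c$ everywhere. If $|p|\ge2d/c$, then $Q\asymp p^2$ and $Q^{1/4}\Lg(|p|+d/c)\gtrsim L\sqrt{d/c}$. If $|p|\le2d/c$, the logarithm is comparable to $L$. In that case $Q\gtrsim\ell d/c$ when $p\ge\delta_m/2$, while $Q\gtrsim c^{-2}$ and $\Im\Phi\ge\eta d-C$ when $p\le\delta_m/2$. This proves the claim, and (iii) gives $|\hat w|\lesssim\eps/\sqrt W$ for $x\ge x_0$. For $x\le x_0$ and $f\ge W/\log(NW)$, it gives $|\hat w|\lesssim\log c/\sqrt{cW}\lesssim\eps/\sqrt W$.

If $d$ is bounded, the lower bound holds at $f=W$ by (iii). If $d$ is large, consider the interval $|q|\le\ell$, whose length is comparable to $\ell$. On it $p\asymp d/c$, $H\asymp\eps\sqrt c$, $M=M(\pi/2)$ is real, and $|Z|\asymp(|u_m|+\ell|u_m'|)/|u_m'(0)|$. Equation \eqref{ode} gives $|(pu_m')'|\lesssim p\ell^{-2}|u_m|$ there, so $\ell\max|u_m'|\lesssim\max|u_m|$ by the mean value theorem. Hence $|\Re(ZM)|\gtrsim|ZM|$ at the point of this interval where $|u_m|$ is largest.

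(v) For $x\ge a$ we have $\Im\Phi=J+O(1)$ and $Q^{1/4}\Lg(|p|+d/c)\gtrsim L/\sqrt c$, and the two sides are comparable at $x=a$. With (iii) this gives the maximum. The upper bound for the energy follows from (iii) and
\[
\int_a^X\frac{dx}{\sqrt Q\,\Lg^2(|p|+d/c)}\lesssim\frac1{L^2}+\int_0^1\frac{dv}{v\Lg^2v}+\int_1^\infty\frac{dx}{x^2}\lesssim1.
\]

For the lower bound, take a subinterval $I$ of the outer interval of length $\asymp1$ on which $|p|\asymp|q|\asymp1$. By \eqref{y1} and \eqref{Z0}, $Z=-ic^{-1}Ae^{i\Phi}(1+O(1/c))$ on $I$, with $\Phi'\asymp c$. Since $\Im\theta=-h$ and $|\theta'|\asymp1/L$ there, we have
\[
\Big|\frac d{dx}M(\theta)\Big|\lesssim\frac1L\sum_{n\ge1}ne^{-nh}\lesssim L\asymp|M|.
\]
Thus $ZM$ rotates at speed comparable to $c$ with a slowly varying amplitude, and $\int_I(\Re(ZM))^2\asymp\int_I|ZM|^2$. Theorem \ref{main} now gives $\int_W^{1/2}|\hat w|^2df\gtrsim e^{-2J}/(NW)$. The formula for $J$ was proved in Lemma \ref{param}.
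\end{proof}

\end{document}
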